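# The Price of Missing Hope Chains in Byzantine Fault-Tolerant Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If at most $f$ of $n$ agents are byzantine, $2f+1$ disjoint paths let a receiver gain belief about a correct sender's bit with linear communication. In directed networks with private links, randomized agents that accept an error probability $\varepsilon$ can sometimes manage with fewer paths. We bound what this costs when the network is static and known and there are no preshared keys. For asynchronous message-driven agents and $d\ge1$ missing paths, $n^{O(d)}\log(1/\varepsilon)$ bits suffice whenever the task is solvable. Conversely, for every $2\le d\le f/3+1$, there is a solvable network of $O(f)$ agents on which error $1/3$ requires $\Omega(2^d)$ bits. The worst-case asynchronous cost is therefore $2^{\Theta(n)}$. For synchronous agents, we prove a $2^{\Omega(n)}$ lower bound on the number of bits times the logarithm of the number of rounds. This rules out efficient unconditionally reliable message transmission over arbitrary directed networks, even against a threshold adversary.

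## 1 Introduction

Following Halpern and Moses [HM90], distributed protocols are often analyzed by asking what an agent must know in order to act, and what communication produces this knowledge. With byzantine agents, knowledge gives way to *belief*, $B_i\varphi\equiv K_i(\mathit{correct}_i\to\varphi)$, and *hope*, $H_i\varphi\equiv\mathit{correct}_i\to B_i\varphi$ [KPSF19, SS23]. A claim relayed by several agents gives its recipient only a nested hope, called a *hope chain*.

Schlögl and Schmid [SS23] showed that more than $f$ disjoint hope chains yield belief, and that each agent already believed to be faulty lowers this threshold by one. They proposed their conditions as a basis for communication-efficient protocols. They also noted that whether such conditions are necessary depends on the properties of the system.

In a static network that all agents know, their condition is cheap to meet. If $2f+1$ disjoint paths lead from a correct sender to the receiver, one bit per link produces $f+1$ disjoint hope chains. This many paths are also necessary if no error is allowed [Dol82, DDWY93, DW02].

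They are no longer necessary if links are directed and private and a small error probability is acceptable, because secret keys can then stand in for missing chains [DW02]. The solvable networks were characterized by Srinathan and Pandu Rangan [SR06] for synchronous systems, and by Mehta, Agrawal and Srinathan [MAS10] for asynchronous ones. The general method treats each pair of possible fault sets separately, which takes exponential communication. Shankar et al. [SGSR08] found efficient protocols for networks in which *every* pair of agents can communicate reliably, and emphasized the difficulty of the general case. To our knowledge, neither a general polynomial protocol nor a superpolynomial lower bound has been published. The exponential protocols studied in [MTD14, BFT19] address a different obstacle, namely an unknown topology.

This leaves the following question: *How much communication does it take to make up for missing hope chains?*

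*Detailed contributions:* Consider a known static directed network with private links, a correct sender and receiver, and no preshared keys. Suppose it is $d\ge1$ disjoint paths short of $2f+1$.

1. For asynchronous message-driven agents, we give a protocol that uses $\min\{n^{4d},4^n\}\cdot\mathrm{poly}(n)\log(1/\varepsilon)$ bits on every solvable network (Theorem 4.3). This bounds communication, not local computation.
2. In the same model, for $2\le d\le f/3+1$, we construct solvable acyclic networks of $O(f)$ agents on which error $1/3$ requires $\Omega(2^d)$ bits (Theorem 5.5(a)).
3. We construct synchronously solvable networks on which $B$ bits in $t\ge 2$ rounds achieve error $1/3$ only if $B\log t\ge2^{\Omega(n)}$ (Theorem 5.5(b)). Hence the efficient protocols of [SGSR08] cannot be extended to arbitrary directed networks.

Our attacks only run copies of the agents' own code. Cryptographic assumptions therefore do not give a general polynomial protocol either (Corollary 5.7).

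*Paper organization:* Section 2 defines the model, and Section 3 collects basic tools. Section 4 contains the upper bound and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendix.

## 2 The Basic Model

The $n$ **agents** are the vertices of a directed graph $G$, whose edges are **links**. Both $G$ and $f$ are known to everybody. There is a **sender** $s$, whose initial state is a bit called its **value**, and a **receiver** $i$. Both are correct, and there is no link $s\to i$. All other agents are **inner**. We write $\mathcal F$ for the family of all sets of at most $f$ inner agents.

Agents have independent private coins and no other initial information. Messages are nonempty bit strings, and a recipient knows on which link a message arrived.

The **adversary** is computationally unbounded and knows the sender's value. Before the run, it chooses a set $F\in\mathcal F$ of faulty agents, which it then controls jointly. Links are **private**: of a message between correct agents, the adversary sees only the link, the timing and the length.

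We use two timing models.

- **Asynchronous.** Agents are message-driven. An agent acts when it is initially woken and whenever a message is delivered to it, sending finitely many messages each time. The adversary orders these events. It must eventually wake every correct agent and deliver every message between correct agents.
- **Synchronous.** The protocol runs for a fixed number $t$ of rounds. In each round, a link carries at most one message, which arrives by the end of the round.

**Definition 2.1.** A protocol *gains belief with error* $\varepsilon<1/2$ if, for both values and every adversary, $i$ irrevocably decides on the sender's value with probability at least $1-\varepsilon$. Its *cost* is the supremum, over values and adversaries, of the expected number of bits sent by correct agents. The pair $(G,f)$ is *solvable* if such a protocol exists for every $\varepsilon>0$.

This is the probabilistic counterpart of $i$ believing the sender's initial state. In cryptography, it is called *unconditionally reliable message transmission*.

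**Definition 2.2.** Let $\kappa$ be the maximum number of internally disjoint directed paths from $s$ to $i$. The *deficit* of $(G,f)$ is $d=2f+1-\kappa$.

If $d\le0$, disjoint hope chains give belief without error at a cost below $2n$. All logarithms have base 2.

## 3 Basics of Randomized Fault-Tolerant Communication

Our protocols send data along paths fixed in advance. Each such transmission has its own label and a fixed length. An agent on the path forwards only the first well-formed message with this label that it gets from its predecessor. Faulty agents therefore cannot push the cost beyond that of the planned transmissions.

**Definition 3.1.** An agent $x$ is *$F$-alive* if some directed path from $x$ to $i$, including $x$, avoids $F$. A *weak path* is a simple path that may traverse links in either direction. The pair $(G,f)$ satisfies **(W)** if, for all $F,F'\in\mathcal F$, there is a weak path from $s$ to $i$ whose agents are all $F$-alive and outside $F'$.

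The next lemma is not new, since asynchronous solvability was characterized in [MAS10]. We include a proof for our model.

**Lemma 3.2.** *If an asynchronous protocol gains belief with some error $\varepsilon<1/2$, then (W) holds.*

Our lower bound networks use two kinds of weak paths.

**Definition 3.3.** A *relay* is an agent $z$ with links $s\to z\to i$. A *probe with outlets* $(x_1,x_2,x_3)$ consists of three *forks* $u_1,u_2,u_3$ and three *colliders* $w_1,w_2,w_3$. Their only links are

$$s\to w_1\leftarrow u_1\to w_2\leftarrow u_2\to w_3\leftarrow u_3\to i\qquad\text{and}\qquad w_j\to x_j\quad(j=1,2,3).$$

The outlets do not belong to the probe. An *arbiter* for $F_0,F_1\in\mathcal F$ is either

- a relay outside $F_0\cup F_1$, or
- a probe disjoint from $F_0\cup F_1$ in which each collider is $F_0$-alive or $F_1$-alive.

A probe authenticates the sender's value using keys from its forks, provided that its colliders can report to $i$. The following lemma applies the pairwise method of [SR06] to this special case.

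**Lemma 3.4.** *Suppose that $G$ has more than $f$ relays and that every two sets in $\mathcal F$ have an arbiter. Then, for every $\varepsilon\in(0,1/2)$, an $n$-round synchronous protocol gains belief with error $\varepsilon$ at cost $4^n\,\mathrm{poly}(n)\log(1/\varepsilon)$.*

## 4 Belief Gain with Few Missing Hope Chains

In this section, agents are asynchronous and $d\ge1$. Fix internally disjoint directed paths $P_1,\dots,P_\kappa$ from $s$ to $i$.

If these paths cannot decide between two fault sets, the two sets together meet every path. Nearly all of their members are then alone on their paths. We will enumerate only the few exceptional members and handle all positions of the others at once.

**Definition 4.1.** Let $\mathcal X$ be the family of sets of at most $2d-2$ inner agents, and put $N=|\mathcal X|\le\min\{n^{2d-2},2^n\}$. For $X\in\mathcal X$:

- The *stations* are $s$, $i$, and the agents on those $P_j$ that avoid $X$.
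- $O_X$ is the set of agents that are neither stations nor in $X$.
- For a station $x\ne i$, $\mathrm{head}(x)$ is the part of its path from $s$ to $x$.
- For a station $x\ne s$, $\mathrm{tail}(x)$ is the part of its path from $x$ to $i$.

A *region* is a set $\mathrm{head}(x)\cup O_X\cup\mathrm{tail}(y)$, where $X\in\mathcal X$ and $x\ne i$, $y\ne s$ are stations for $X$.

There are at most $n^2N$ regions. The first task is to let an alive agent report to $i$ without its report being buried under forgeries.

**Lemma 4.2 (Posting).** *Let $\mathbb F$ be a finite field. There is a procedure by which an agent $w$ can* post *an element $\mu\in\mathbb F$, at cost $N\,\mathrm{poly}(n)\log|\mathbb F|$, with the following properties.*

*(a) Agent $i$ records at most $\Lambda=2n^3N$ candidates for the post, whether or not $w$ makes it.*

*(b) Suppose that the faulty set $F$ meets at least $f+1-d$ of the paths $P_j$, that $w$ is $F$-alive, and that $\mu$ is determined by correct agents' coins not used for posting. If $w$ posts $\mu$, then $\mu$ eventually becomes a candidate, except with probability $2n^3/|\mathbb F|$.*

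Algorithm 1 posts differences of secret values, which cancel along weak paths much as the pads in [Cha88] do.

> **Algorithm 1: Gain-belief algorithm for deficit $d$**
>
> 1. The sender transmits its value along every $P_j$. A path *supports* $v$ if $v$ arrives on it.
> 2. Independently for every region $U$ and every $v\in\{0,1\}$:
>    - Each $x\in U$ draws a uniform $p_x\in\mathbb F$ and sends it to its out-neighbors in $U$.
>    - On receiving $p$ from $x\in U$, agent $y\in U$ posts $p_y-p$, labeled with the link $x\to y$.
>    - If the sender's value is $v$, it posts $p_s$.
> 3. Region $U$ *supports* $v$ if, for some weak path from $s$ to $i$ in $U$, a candidate for $p_s$ and one candidate per link sum to $p_i$. Candidates for links traversed backwards are subtracted.
> 4. Agent $i$ decides $v$ as soon as, for every $F'\in\mathcal F$, some path or region disjoint from $F'$ supports $v$.

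**Theorem 4.3.** *Suppose that $(G,f)$ has deficit $d\ge1$ and satisfies (W). For every $\varepsilon\in(0,1/2)$, Algorithm 1 with a suitable field gains belief asynchronously with error $\varepsilon$ at cost*

$$\min\{n^{4d},4^n\}\cdot\mathrm{poly}(n)\log(1/\varepsilon).$$

By Lemma 3.2, this covers every asynchronously solvable network of positive deficit.

## 5 Belief Gain with Many Missing Hope Chains

We now build networks in which one essential report must cross a *ladder* with $L$ levels of two agents each. If one agent per level is faulty, only one of the $2^L$ paths through the ladder is fault-free. The agents on the ladder cannot tell which one, so they must preserve $2^L$ reports.

The difficulty is to keep the network solvable. An adversary that can corrupt one agent on every level could instead corrupt both agents of one level and cut the ladder. We prevent this with probes. Disabling all of them uses up the adversary's entire budget, and every affordable way of doing so leaves a path through the ladder.

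**Definition 5.1.** For $L\ge1$ and $p,m\ge0$, the network $G(L,p,m)$ consists of $s$, $i$, and the following distinct agents.

1. There are $m$ *plain relays*.
2. Each *level* $\ell\in\{1,\dots,L\}$ has two sets $\Gamma_{\ell,0},\Gamma_{\ell,1}$ of two relays each, called *gates*, and two *ladder agents* $y_{\ell,0},y_{\ell,1}$. Agent $y_{\ell,c}$ has links to both gates in $\Gamma_{\ell,c}$. The *conflict pairs* of the level are the elements of
$$(\Gamma_{\ell,0}\times\Gamma_{\ell,1})\ \cup\ (\Gamma_{\ell,0}\times\{y_{\ell,0}\})\ \cup\ (\Gamma_{\ell,1}\times\{y_{\ell,1}\}).$$
3. There are $p$ further relays, called *padding gates*. Each padding gate $g$ has the conflict pair $(g,g)$.
4. For every conflict pair $(g,x)$, there are twelve probes with outlets $(g,x,g)$.
5. There is an *entry* $e$ and an *exit* $h$. For all $c,c'\in\{0,1\}$ and $\ell<L$, there are links $e\to y_{1,c}$, $y_{\ell,c}\to y_{\ell+1,c'}$ and $y_{L,c}\to h$. The exit has links to the four gates of level $L$.
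6. There is one *main probe*, with outlets $(e,e,e)$.

This network is acyclic and has $n=582L+73p+m+10$ agents. Every directed path from $s$ to $i$ contains a relay, so $\kappa=4L+p+m$.

Call a set a *cover* of a level if it meets all conflict pairs of that level. A cover must contain $\Gamma_{\ell,c}$ for some $c$, and also either $\Gamma_{\ell,1-c}$ or $y_{\ell,1-c}$. Hence every cover has at least three members, and the only covers of size three are

$$C_{\ell,c}=\Gamma_{\ell,c}\cup\{y_{\ell,1-c}\},\qquad c\in\{0,1\}.\tag{1}$$

We use the networks

$$G_{\rm a}=G(L,\,f-3L,\,f-2L)\ \text{ for } f\ge3L,\qquad G_{\rm s}=G(L,\,0,\,2f-7L)\ \text{ for } f\ge4L.$$

**Lemma 5.2.** *The pair $(G_{\rm a},f)$ satisfies (W).*

**Lemma 5.3.** *In $G_{\rm s}$, every two sets in $\mathcal F$ have an arbiter.*

The next lemma combines the technique of wiring together copies of correct agents [FLM86] with the standard information bound for the index problem (see, e.g., [KNR99]).

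**Lemma 5.4.** *Suppose that a protocol gains belief with error $\varepsilon<1/2$, either asynchronously on $(G_{\rm a},f)$ or synchronously on $(G_{\rm s},f)$. Then there is an adversary under which $h$ is correct and the traffic sent by $h$ has entropy at least $(1-2\varepsilon)^2\,2^{L+1}$.*

**Theorem 5.5.** *Let $L\ge1$ and $\varepsilon<1/2$.*

*(a) For $f\ge3L$, the pair $(G_{\rm a},f)$ is asynchronously solvable and has deficit $d=L+1$. Every asynchronous protocol with error $\varepsilon$ and cost $B$ satisfies*
$$3B+4\ \ge\ (1-2\varepsilon)^2\,2^{d}.$$

*(b) For $f\ge4L$, the pair $(G_{\rm s},f)$ is synchronously solvable and has deficit $3L+1$. Every $t$-round protocol with error $\varepsilon$ and cost $B$ satisfies*
$$(2+\lceil\log t\rceil)B+4\ \ge\ (1-2\varepsilon)^2\,2^{L+1}.$$

*Both networks have between $f$ and $195f+10$ agents.*

The dependence on $t$ in (b) accounts for information conveyed by timing. Taking $f=4L$ gives $B\log t\ge2^{\Omega(n)}$ for $t\ge2$ and $\varepsilon=1/3$.

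**Corollary 5.6.** *Over all asynchronously solvable pairs $(G,f)$ with $n$ agents, the largest cost needed to gain belief with error $1/3$ is $2^{\Theta(n)}$.*

**Corollary 5.7.** *In neither timing model is there a family of protocols that has polynomial cost and running time and gains belief with error $1/3$ on all solvable networks. This remains true if only nonuniform polynomial-time adversaries need to be tolerated.*

## 6 Conclusions

Randomization allows belief to be gained without enough disjoint hope chains, but this can require exponential communication even in a known, static, acyclic network. For asynchronous message-driven agents, a constant deficit can be made up at polynomial cost on every solvable network, whereas a deficit of $\omega(\log n)$ in general cannot.

Two questions remain open. The first is the gap between $2^d$ and $n^{4d}$. The second is whether an $n^{O(d)}$ bound also holds on networks that are solvable only synchronously.

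## Appendix A: Proofs for Section 3

### Proof of Lemma 3.2

1. Suppose that (W) fails for $F,F'$. Let $A$ be the set of $F$-alive agents, and let $Y$ be the set of agents joined to $i$ by a weak path within $A\setminus F'$. Then $s\notin Y$. Every link entering $A$ from outside starts in $F$. No link, in either direction, joins $Y$ to $A\setminus(Y\cup F')$.

2. Let the value be 1, and let $F$ be faulty and silent. Wake all agents. Then visit the links cyclically, delivering the oldest pending message, if any, at each visit. Since $1-\varepsilon>1/2$, there is a finite $\tau$ such that $i$ decides 1 within $\tau$ visits with probability above $1/2$. By step 1, the agents in $A$ hear only from each other.

3. Now let the value be 0, and let $F'$ be faulty. For the first $\tau$ visits, keep all correct agents outside $Y$ asleep. The adversary simulates $A\setminus Y$ as in step 2, giving $s$ the value 1 if $s\in A$. Agents in $F'\setminus A$ stay silent.

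4. Every link between $Y$ and a simulated agent has its simulated endpoint in $F'$. The adversary can therefore connect the simulation to the real agents in $Y$. After $\tau$ visits, it continues with any fair schedule. Agent $i$ decides 1 with probability above $1/2>\varepsilon$, a contradiction. ∎

### Proof of Lemma 3.4

1. *Relays.* Every relay forwards the sender's value, and a missing bit is read as 0. For each $F\in\mathcal F$, fix a relay outside $F$ and let $v_F$ be the bit it delivers.

2. *Tests.* For every pair $\{F_0,F_1\}$, fix an arbiter and run a test with fresh coins. If the arbiter is a relay, the test returns its bit.

   If it is a probe, use one-time pads and one-time authentication [WC81] as follows. Let $\mathbb F_j$ be the field of order $2^{3^{j-1}\lambda}$. Fork $u_j$ sends a uniform key $k_j=(\alpha_j,\beta_j,\pi_j)\in\mathbb F_j^3$ to both its neighbors. We also read $k_j$ as an element of $\mathbb F_{j+1}$. The sender gives its value $\mu_1$ to $w_1$. Put $\mu_2=k_1$ and $\mu_3=k_2$. Collider $w_j$ sends the *envelope*
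$$(c_j,\tau_j)=(\mu_j+\pi_j,\ \alpha_jc_j+\beta_j)$$
to $i$ along a fixed path that avoids $F_0$ or avoids $F_1$.

   Agent $i$ knows $k_3$. It verifies and opens the envelopes in the order $3,2,1$. The test *fails at $j$* if envelope $j$ is the first missing or invalid one. Otherwise, it returns the decoded $\mu_1$.

3. *Security.* Suppose that the probe contains no faulty agent. For fixed $\mu_1$, the map
$$(\alpha_j,\beta_j,\pi_j)_{j\le3}\mapsto(\alpha_j,c_j,\tau_j)_{j\le3}$$
is a bijection, since it can be inverted for $j=1,2,3$ in turn. So the $\alpha_j$ are uniform and independent of the genuine envelopes, and hence of the envelopes that reach $i$.

   An altered envelope $(c',\tau')$ is valid under $k_j$ only if $c'\ne c_j$ and $\alpha_j=(\tau'-\tau_j)/(c'-c_j)$. Except with probability $3\cdot2^{-\lambda}$, this happens for no $j$. In that case, the test either returns the true value or fails at some $j$ whose path contains a faulty agent.

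4. *Decision.* If the test returns $v$, agent $i$ discards each of $F_0,F_1$ whose bit from step 1 differs from $v$. If it fails at $j$, agent $i$ discards one of the two sets that the path of envelope $j$ avoids. Any two surviving sets have the same bit, and $i$ decides on it.

5. *Correctness.* Let $F$ be the actual faulty set. Then $v_F$ is the true value. By step 3, $F$ survives except with probability $3\cdot2^{n-\lambda}$. Take $\lambda=n+2+\lceil\log(1/\varepsilon)\rceil$. The at most $4^n$ tests run in parallel within $n$ rounds, which gives the stated cost. ∎

## Appendix B: Proofs for Section 4

For a set $W$ of inner agents, obtain $X(W)$ from $W$ by deleting each agent that is the only member of $W$ on some $P_j$. We use the following fact twice.

**Fact.** If $W$ meets at least $|W|-(d-1)$ of the paths, then $X(W)\in\mathcal X$ and $O_{X(W)}\cap W=\varnothing$. Moreover, every $P_j$ that avoids $X(W)$ contains at most one member of $W$.

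To see this, consider the difference between $|W|$ and the number of paths met. Each member on no path contributes 1 to it, and each path with $k\ge2$ members contributes $k-1\ge k/2$. Thus $|X(W)|\le2(d-1)$. The other two claims follow from the definition of $X(W)$.

### Proof of Lemma 4.2

We filter forgeries with polynomial authentication codes for several receivers [DFY92], using secret evaluation points as in [HSZI00].

1. *Paths.* The procedure runs independently for every $X\in\mathcal X$. A *connector* from $x$ to $y$ is a fixed directed path whose interior lies in $O_X$, chosen whenever such a path exists. It is trivial if $x=y$. A *delivery path* of $x$ is a connector from $x$ to a station $y\ne s$, followed by $\mathrm{tail}(y)$, with any cycles removed.

2. *Keys.* On waking, $s$ draws uniform polynomials $A_x,B_x$ of degree at most $n$ for each station $x\ne i$, and sends them along $\mathrm{head}(x)$. For each station $y\notin\{x,i\}$, it also draws a uniform $\xi\in\mathbb F$ and sends the key $(\xi,A_x(\xi),B_x(\xi))$ along $\mathrm{head}(y)$.

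3. *Posting.* Agent $w$ sends $\mu$ along all its delivery paths, and along its connectors to the stations other than $i$.
   - A station $x$ that has its polynomials and receives $\mu'$ on its connector from $w$ *accepts* the pair $(\mu',A_x+\mu'B_x)$ for origin $x$.
   - Every other station $y\ne i$ waits for its key. It then accepts for origin $x$ the first pair $(\mu',Q')$ received over a connector that satisfies $Q'(\xi)=A_x(\xi)+\mu'B_x(\xi)$.
   - On accepting a pair, a station sends it over its connectors to the stations other than $i$. It also sends $\mu'$ along all its delivery paths.

   The candidates are the values that reach $i$ on delivery paths. There are at most $n+n^3$ for each $X$. This proves (a), and the cost bound follows by counting the planned transmissions.

4. *The relevant instance.* Under the hypotheses of (b), the Fact applies to $F$. Take $X=X(F)$. Call a station *early* if it has a head that avoids $F$, and *late* if it has a tail that avoids $F$. Every correct station is early or late, and every connector between correct agents avoids $F$.

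   Take a path from $w$ to $i$ that avoids $F$. Let $x_1,\dots,x_q$ be its stations, up to and including the first late one. Connectors exist from $w$ to $x_1$ and from each $x_k$ to $x_{k+1}$. If $q=1$, then $w$ has a fault-free delivery path and we are done.

   Otherwise, $x_1,\dots,x_{q-1}$ are early. Write $A,B$ for the polynomials of $x_1$. This station accepts the genuine pair $(\mu,Q)$, where $Q=A+\mu B$. Suppose that no early station accepts a different pair for this origin. Then $x_2,\dots,x_{q-1}$ accept the genuine pair in turn, and the delivery path from $x_{q-1}$ through $x_q$ brings $\mu$ to $i$.

5. *Forgeries.* Consider a modified run in which early stations accept only the genuine pair for origin $x_1$. It agrees with the real run up to the first successful forgery.

   In the modified run, condition on $\mu$, on $Q$, on the keys drawn for stations that are not early, and on all unrelated coins. These determine every pair submitted to an early station $y$. Its point $\xi$ is still uniform and independent of $B$. The polynomial $B$ is uniform subject to fewer than $n$ prescribed values.

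   A pair $(\mu',Q')\ne(\mu,Q)$ would pass the check only if
$$Q'(\xi)-Q(\xi)=(\mu'-\mu)B(\xi).$$
If $\mu'=\mu$, then $\xi$ must be a root of the nonzero polynomial $Q'-Q$, which has probability at most $n/|\mathbb F|$. If $\mu'\ne\mu$, then $B(\xi)$ is uniform unless $\xi$ is one of the prescribed points, so the probability is at most $(n+1)/|\mathbb F|$. Early stations check at most $n^2$ pairs for this origin. A union bound proves (b). ∎

### Proof of Theorem 4.3

Let $F$ be the faulty set and $v$ the sender's value.

1. *Safety.* Let $U$ be a region disjoint from $F$, and consider the instance $(U,1-v)$. The sender does not post $p_s$, and the $p_x$ travel only between correct agents. Adding the same constant to all $p_x$ therefore changes neither the posts nor anything the adversary sees. So $p_i$ is uniform and independent of all candidates that $i$ ever records.

   Agent $i$ tries at most $(2n\Lambda)^n$ sums. Hence $U$ supports $1-v$ with probability at most $(2n\Lambda)^n/|\mathbb F|$. A path disjoint from $F$ never supports $1-v$. Taking $F'=F$ in the decision rule, a wrong decision has probability at most $n^2N(2n\Lambda)^n/|\mathbb F|$.

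2. *Posts.* There are at most $2n^4N$ posts. Except with probability $4n^7N/|\mathbb F|$, every post that meets the hypotheses of Lemma 4.2(b) becomes a candidate. Assume this from now on.

3. *Liveness.* Fix $F'\in\mathcal F$ and put $W=F\cup F'$. If some $P_j$ avoids $W$, it eventually supports $v$. Otherwise, $W$ meets all $\kappa=2f+1-d$ paths, and so $F$ meets at least $f+1-d$ of them. The Fact applies to $W$. Take $X=X(W)$.

   Each $P_j$ that avoids $X$ contains exactly one member of $W$. Every station outside $W$ thus lies *before* or *after* such a member. We count $s$ as lying before and $i$ as lying after.

4. Take the weak path that (W) provides for $F,F'$. Let $y$ be its first station that lies after, and let $x$ be the last station preceding $y$. Then $x$ lies before, and all agents between $x$ and $y$ are in $O_X$.

   The region $U=\mathrm{head}(x)\cup O_X\cup\mathrm{tail}(y)$ is disjoint from $W$. It contains the weak path formed by $\mathrm{head}(x)$, the segment from $x$ to $y$, and $\mathrm{tail}(y)$. All agents on this path are $F$-alive. For those on the head, this holds because they reach the $F$-alive agent $x$ without meeting $F$.

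   By step 2, their posts in the instance $(U,v)$ become candidates. These sum to $p_i$, so $U$ eventually supports $v$. As $F'$ was arbitrary, $i$ eventually decides.

5. *Cost.* Since $N\le2^n$, a field with $\log|\mathbb F|=O(n^2+\log(1/\varepsilon))$ makes the errors in steps 1 and 2 sum to at most $\varepsilon$. The total cost is $N^2\,\mathrm{poly}(n)\log(1/\varepsilon)$. ∎

## Appendix C: Proofs for Section 5

### Proof of Lemma 5.2

1. Fix $F\in\mathcal F$. Call a relay *good* if it is outside $F$. Call a probe *good* if it is disjoint from $F$ and its colliders are $F$-alive. Good relays and probes give internally disjoint weak paths from $s$ to $i$ that consist of $F$-alive agents. It suffices to find $f+1$ of them, since one then avoids any given $F'\in\mathcal F$.

2. A *block* is a level or a padding gate, together with the probes of its conflict pairs. Its *quota* is 3 for a level and 1 for a padding gate. Blocks are disjoint, and their quotas sum to $f$.

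   Call a block *open* if it contains at most its quota of members of $F$ and has a conflict pair disjoint from $F$. By (1), every other block contains at least its quota. Let $o$ be the number of open blocks.

3. Suppose that $o=0$. Then $F$ consists exactly of the padding gates and one set $C_{\ell,c}$ per level. There are $2L$ good gates and $f-2L$ good plain relays. Each level has a ladder agent outside $F$, and level $L$ has a good gate. So the main probe is good as well, which gives $f+1$ in total.

4. Suppose that $o\ge1$. The number of blocks exceeding their quota, plus the number of members of $F$ outside all blocks, is at most $3o$. Every level that is neither open nor over its quota has two good gates. Hence there are at least $f-2o-2\cdot3o=f-8o$ good relays.

   Each open block has a conflict pair $(g,x)$ disjoint from $F$. Both $g$ and $x$ are $F$-alive, because $g$ is a relay and $x$ is either a relay or has a link to $g$. At least nine of the twelve probes of this pair avoid $F$ and are therefore good. The total is at least $f-8o+9o\ge f+1$. ∎

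### Proof of Lemma 5.3

1. Suppose that $F_0,F_1$ have no arbiter. Give each agent a *weight* equal to the number of these two sets that contain it. The total weight is at most $2f=7L+m$, and every relay has weight at least 1.

   A directed path of total weight at most 1 avoids $F_0$ or avoids $F_1$. So no probe of weight 0 has such a path to $i$ from each of its colliders.

2. Consider a level whose weight, including its probes, is at most 7. Each of its conflict pairs has a probe of weight 0. By step 1, each pair in $\Gamma_{\ell,0}\times\Gamma_{\ell,1}$ contains a gate of weight 2. Hence both gates of some $\Gamma_{\ell,c}$ have weight 2, and the four gates together weigh at least 6.

   If the level weighed exactly 6, the gates in $\Gamma_{\ell,1-c}$ would have weight 1 and $y_{\ell,1-c}$ would have weight 0. A probe for one of their conflict pairs would then contradict step 1. So every level weighs at least 7.

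3. The plain relays weigh at least $m$. Hence every level weighs exactly 7, and $e$, $h$ and the main probe have weight 0.

4. By step 2, each level has a ladder agent of weight 0. The four gates of level $L$ weigh at most 7, so one of them has weight 1. Every collider of the main probe reaches $i$ through $e$, these ladder agents, $h$ and this gate. That path has weight 1, contradicting step 1. ∎

### Proof of Lemma 5.4

1. *Transcripts.* The *transcript* of a link is its sequence of messages, with round numbers in the synchronous case. In the asynchronous case, we schedule the agents in topological order. Each is woken and then receives its incoming transcripts, link by link in a fixed order.

   In both models, a correct agent's outgoing transcripts are thus a function of its coins, its value (if any) and its incoming transcripts. The adversary can run copies of agents under the same schedule, round by round in the synchronous case.

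2. *The tree.* Build the following system from copies of correct agents, all with independent coins.
   - The root is a copy of $h$. Its two children are copies of $y_{L,0}$ and $y_{L,1}$.
   - For $\ell>1$, each copy of $y_{\ell,c}$ has its own copies of $y_{\ell-1,0}$ and $y_{\ell-1,1}$ as children.
   - Each copy of $y_{1,c}$ has its own *leaf*. A leaf consists of copies of $e$, the main probe, and $s$ with value 1.
   - Each copy of $y_{\ell,c}$ has its own copies of $u_1,u_2,w_2$ from every probe with middle outlet $y_{\ell,c}$.

   A child passes to its parent the transcript addressed to the parent's name, and unused outputs are discarded. Every copy has all its inputs.

   Index the leaves by $a\in\{0,1\}^L$, where $a_\ell$ names the ladder agent at level $\ell$ on the way to the root. Let $Z_a$ be the coins of leaf $a$, and let $T$ be the four outgoing transcripts of the root. The $Z_a$ are independent, so
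$$\sum_a I(Z_a;T)\le H(T).\tag{2}$$

3. *Three classes of relays.* Fix $a$.
   - $M$ consists of the padding gates and all gates in $\bigcup_\ell\Gamma_{\ell,a_\ell}$.
   - $R_0$ is empty in $G_{\rm a}$, and is a set of $f-3L$ plain relays in $G_{\rm s}$.
   - $R_1$ consists of all remaining relays.

   Put $Y=\{y_{\ell,1-a_\ell}:1\le\ell\le L\}$. By (1), $M\cup Y$ meets every conflict pair. In both networks, $|M\cup Y\cup R_0|=f$. Moreover, $|R_1|=f$ in $G_{\rm a}$, and $|R_1\cup M|=f$ in $G_{\rm s}$.

4. *First attack.* The sender's value is 1. The faulty set is $M\cup Y\cup R_0$, and its members ignore everything they receive.
   - The relays in $M$ are silent.
   - The relays in $R_0$ run their correct code on the messages of one simulated sender with value 0.
   - Each $y\in Y$ simulates the subtree that branches off the path from leaf $a$ at its level. It sends the resulting transcript to the correct ladder agent of the next level, or to $h$, and sends nothing else.

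   The real sender, main probe and entry form leaf $a$. The correct ladder agents and $h$ form its path to the root. Thus $h$ is correct and sends $T$.

5. *The receiver's view.* Agent $i$ hears only from relays and from the forks $u_3$. A gate $g\in R_1$ hears from $s$, from $h$ if it is on level $L$, and from colliders of two kinds. Its ladder agent sends it nothing.
   - (α) It hears from $w_1$ and $w_3$ in probes of conflict pairs $(g,x)$. Here $x\in M\cup Y$, so the output of $w_2$ is ignored. The fork $u_1$ therefore affects $i$ only through $w_1$.
   - (β) It hears from $w_2$ in probes of conflict pairs $(g',g)$.

   Neither kind of probe has middle outlet $y_{\ell,a_\ell}$, so neither has agents in the tree. The probes with that middle outlet have their outer outlet in $M$. The gates to which $y_{\ell,a_\ell}$ sends are also in $M$.

   Consequently, the tree affects $i$ only through $T$, the coins of the real sender, and the coins of the main probe's fork $u_3$. The last two are part of $Z_a$. The view of $i$, including its coins, is therefore $\Phi_a(Z_a,T,\Theta)$ for a fixed function $\Phi_a$. Here $\Theta$ collects the relevant coins outside the tree, including those of the value-0 sender, and is independent of $(Z_a,T)$.

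6. *Second attack.* The sender's value is 0, and the relays in $R_1$ are faulty. In the synchronous case, the relays in $M$ are also faulty and stay silent. In the asynchronous case, they are correct, and their messages reach $i$ after all others.

   The adversary simulates a sender with value 1, a separate fresh tree, and fresh copies of $u_1,w_1$ for every probe of kind (α). The simulated $w_1$ listen to the simulated sender. Each relay in $R_1$ runs its correct code on the following inputs, as applicable:
   - the simulated transcripts from the sender, from the colliders $w_1$, and from the root of the tree;
   - the empty transcript from its ladder agent;
   - the real transcripts from the colliders $w_3$ of kind (α) and $w_2$ of kind (β).

   These real transcripts depend only on coins within their own probes. The relays in $R_0$ are now correct and listen to the real sender, whose value is 0.

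   Compare this with step 5. Before any message from $M$ arrives, the view of $i$ is distributed as $\Phi_a(Z',T,\Theta)$. Here $Z'$ has the distribution of $Z_a$, and the three arguments are independent.

7. *Comparison.* On the view of step 5, $i$ decides 1 with probability at least $1-\varepsilon$, since nothing further is delivered to it. On the view of step 6, it does so with probability at most $\varepsilon$.

   Hence $(Z_a,T)$ and $(Z',T)$ have total variation distance at least $1-2\varepsilon$. By Pinsker's inequality, this distance is at most $\sqrt{I(Z_a;T)/2}$. So $I(Z_a;T)\ge2(1-2\varepsilon)^2$ for every $a$. Summing over $a$ in (2) gives $H(T)\ge(1-2\varepsilon)^2\,2^{L+1}$. ∎

### Proof of Theorem 5.5

1. The networks $G_{\rm a}$ and $G_{\rm s}$ have $2f-L$ and $2f-3L$ relays, respectively. This gives the deficits and shows that both have more than $f$ relays. The size bounds follow from the count after Definition 5.1.

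2. Solvability follows from Lemma 5.2 and Theorem 4.3 in case (a), and from Lemmas 5.3 and 3.4 in case (b).

3. Encode each bit sent by $h$ as a 1, followed by the bit itself, followed by an end-of-message flag in case (a) or the round number in case (b). End each of the four transcripts with a 0.

   This code for $T$ is prefix-free. Its expected length is at most $3B+4$ in case (a) and at most $(2+\lceil\log t\rceil)B+4$ in case (b). The expected length bounds $H(T)$ from above, so Lemma 5.4 completes the proof. ∎

### Proof of Corollary 5.6

For $d\le0$ the cost is linear, and for $d\ge1$ the upper bound follows from Lemma 3.2 and Theorem 4.3. For the lower bound, apply Theorem 5.5(a) with $L=\lfloor(n-10)/583\rfloor$ and $f=3L$, and add isolated agents to reach $n$. They affect neither solvability nor the attacks. ∎

### Proof of Corollary 5.7

1. Suppose that cost, running time and number of rounds are all at most $n^c$. For large $f$, take $L=\lceil(c+1)\log f\rceil$ and the corresponding network of Theorem 5.5. It is solvable and has $n=\Theta(f)$ agents.

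2. The lower bound uses the protocol's guarantees only against the attacks in the proof of Lemma 5.4. Given $a$, each attack runs $O(2^Ln)=\mathrm{poly}(n)$ copies of polynomial-time agents. These are therefore nonuniform polynomial-time attacks.

3. Theorem 5.5 now gives $O(f^c\log f)\ge2f^{c+1}/9$, which is false for large $f$. ∎
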